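\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Oracle Complexity of Linearly Constrained Composite Non-convex
Problems without Rank Conditions or Hoffman Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

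\begin{document}
\maketitle

\begin{abstract}
We consider minimizing $f_0(x)+g(\bar Ax+\bar b)$ subject to $Ax+b=0$, where
$f_0$ is $L$-smooth and nonconvex, $g$ is a known convex Lipschitz function,
and the initial objective gap is at most $\Delta$. The near-optimal method of
Liu, Lin and Xu pays either for the condition number of $[\bar A;A]$, assumed
to have full row rank, or for a Hoffman constant. We show that an $\eps^{-2}$
rate requires neither. A proximal gradient method that reuses one Gaussian
sketch finds a $(\delta,\eps)$-KKT point with
\[
\tO\big(\kappa(A)\,[\,L\Delta+(wL\Delta)^{2/3}\,]\,\eps^{-2}\big)
\]
gradients and matrix-vector products. Here $w$ is a Gaussian width measured in
a smooth norm. For a polyhedral regularizer it is at most of the order of the
Lipschitz constant times the logarithm of the number of pieces. We prove a
lower bound for arbitrary randomized algorithms that matches this in
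$\kappa(A),L,\Delta,w$ and $\eps$ simultaneously, up to logarithms. For the
split formulation we obtain an $\tO(\eps^{-2})$ bound with no constraint
qualification and no condition number.
\end{abstract}

\section{Introduction}
First-order methods access the data of a large problem through gradients and
matrix-vector products. We ask how many of these are needed for
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^d}\ F_0(x):=f_0(x)+g(\bar Ax+\bar b)
\quad\text{s.t.}\quad x\in X:=\{x:Ax+b=0\},
\end{equation}
where $\bar A\in\R^{\bar n\times d}$ and $A\in\R^{n\times d}$. Except in
Section~\ref{sec:sp}, the setting is as follows.

\begin{assumption}\label{ass}
(a) $\nabla f_0$ is $L$-Lipschitz.
(b) $g:\R^{\bar n}\to\R$ is convex and $1$-Lipschitz in a norm $\|\cdot\|_Y$.
(c) A point $x^0\in X$ with $F_0(x^0)-\inf_XF_0\le\Delta$ is given.
(d) The nonzero singular values of $A$ lie in a known interval whose endpoints
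have ratio at most $\kappa$. Without constraints we take $\kappa=1$.
\end{assumption}

Any Lipschitz constant of $g$ can be absorbed into the norm. We count calls to
\begin{equation}\label{oracle}
\mathrm{ORACLE}(x,y,z)=
\big(f_0(x),\nabla f_0(x),\bar Ax,Ax,\bar A^\top y,A^\top z\big).
\end{equation}
The function $g$, the norm, the vectors $b,\bar b$ and bounds on the problem
parameters are known. As is usual for matrix-vector complexity \cite{KOS,KS},
computations on known data are free. In particular, we do not count proximal
maps of $g$, which \cite{LLX} includes in its oracle. This models explicit
regularizers such as $\ell_1$ and $\ell_\infty$.

Liu, Lin and Xu \cite{LLX} find a point near an $\eps$-KKT point of \eqref{P}
with $\tO(\kappa([\bar A;A])L\Delta\eps^{-2})$ calls when $[\bar A;A]$ has full
row rank, matching their lower bound \cite{LLXlow}. For polyhedral $g$ they
replace the rank condition by a dependence on a Hoffman constant. Neither
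quantity is controlled by the size of the data: two nearly parallel rows of
$\bar A$ can make both arbitrarily large. Smoothing avoids them, at the rate
$\eps^{-3}$ \cite{DP}. Reading the matrices also avoids them, at a cost
proportional to their dimensions. This paper determines the complexity of
\eqref{P} when only the size of the regularizer is bounded.

\subsection{Algorithm framework}\label{sec:alg}
Let $P$ be the orthogonal projector onto $\ker A$ and let $\gamma\sim N(0,I_d)$.
We measure the regularizer by known bounds
\begin{equation}\label{width}
\omega\ge\E\|\bar AP\gamma\|_Y,\qquad
G\ge\max\{\eps,\ 2\,\E\|\bar A\gamma\|_Y\}.
\end{equation}
The first expectation is the Gaussian width of
$\{P\bar A^\top z:\|z\|_*\le1\}$, where $\|\cdot\|_*$ is dual to $\|\cdot\|_Y$.
This set contains all projected subgradients of the regularizer. The number $G$
enters our bounds only through logarithms. We call $\|\cdot\|_Y$
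\emph{$\beta$-regular}, with $\beta\ge1$, if $\frac12\|\cdot\|_*^2$ is
$\beta^{-1}$-strongly convex with respect to $\|\cdot\|_*$. In that case we put
\[
w:=\sqrt\beta\,\omega .
\]
Euclidean norms are $1$-regular. The $\ell_p$ and Schatten-$p$ norms are
$(p-1)$-regular for $2\le p<\infty$ \cite{BCL}.

Let $H(x)=g(\bar Ax+\bar b)+\iota_X(x)$. Algorithm~\ref{alg} calls a subroutine
that is required to satisfy
\begin{equation}\label{acc}
\tau\,\|\mathrm{Prox}(v,\tau)-\prox_{H/\tau}(v)\|\le e .
\end{equation}
Its first loop is an inexact proximal gradient method. Its second loop moves
the output to within $\delta$ of an $\eps$-KKT point.

\begin{algorithm}[H]
\caption{Sketched proximal gradient method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, tolerances $\eps,\delta>0$, sketch size $k\ge1$.
\State Set $r=\frac{\eps}{20L}$,
$S=\max\{1,\lceil\log_2\frac{\eps}{L\delta}\rceil\}$, $e=\frac{\eps}{10S}$
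and $\tau_i=2^{i+1}L$.
\State Compute the sketch $B$ in \eqref{KB}.
\For{$t=0,1,\dots$}
\State $v^0\gets x^t-\nabla f_0(x^t)/\tau_0$ and
$x^{t+1}\gets\mathrm{Prox}(v^0,\tau_0)$.
\State If $\|x^{t+1}-x^t\|\le3r$, set $y^0\gets x^{t+1}$ and leave the loop.
\EndFor
\For{$i=1,\dots,S$}
\State $v^i\gets(v^{i-1}+y^{i-1})/2$ and $y^i\gets\mathrm{Prox}(v^i,\tau_i)$.
\EndFor
\State \textbf{Output:} $y^S$.
\end{algorithmic}
\end{algorithm}

Put $\zeta=(e/(8G))^2$. A rescaled Chebyshev polynomial in $A^\top A$, of degree
$O(\kappa\log(1/\zeta))$, gives a symmetric matrix $\widetilde P$ with
$\|\widetilde P\|\le1$ and $\|\widetilde P-P\|\le\zeta$. For independent standard
Gaussian vectors $\gamma_i$, define
\begin{equation}\label{KB}
K=\bar A\widetilde P,\qquad B=k^{-1/2}[K\gamma_1,\dots,K\gamma_k].
\end{equation}
The matrix $B$ is stored, while $K$ is applied through the oracle.

To evaluate $\mathrm{Prox}(v,\tau)$, first use Chebyshev iteration to find a
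point $\tilde v$ within $\zeta G/\tau$ of $v_X:=x^0+P(v-x^0)$. Set
$c=\bar A\tilde v+\bar b$. As in \cite{LLX}, we then solve a dual problem:
\begin{equation}\label{dual}
\min_z\ D(z):=\tfrac12\|K^\top z\|^2+\Psi(z),\qquad
\Psi(z):=\tau\big(g^*(z)-c^\top z\big).
\end{equation}
Starting from a point of $\partial g(c)$, we find an $(e^2/8)$-optimal $z$ and
return $\tilde v-K^\top z/\tau$. The quadratic term in \eqref{dual} is the same
in every call, so one sketch can precondition the entire run.

\subsection{Contributions}
Write $T=\lceil L\Delta/\eps^2\rceil$. Our main result is that the randomized
oracle complexity of finding a $(\delta,\eps)$-KKT point of \eqref{P}, for
$\delta\le\eps/L$ and $T$ above an absolute constant, is
\begin{equation}\label{main}
\widetilde\Theta\Big(\kappa\big[T+(Tw/\eps)^{2/3}\big]\Big)
=\widetilde\Theta\Big(\kappa\,\frac{L\Delta+(wL\Delta)^{2/3}}{\eps^2}\Big).
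\end{equation}

The upper bound (Theorem~\ref{thm:upper}) uses no rank condition, error bound or
bounded domain, and it is polylogarithmic in $1/\delta$. If the regularizer is
$l$-Lipschitz in $x$ and has $V$ affine pieces, then $w=O(l\log 2V)$
(Corollary~\ref{cor}). When $w^2\le L\Delta$, the regularized problem therefore
costs, up to logarithms, no more than the smooth constrained problem. For norms
that are not regular we prove $\tO(\kappa[T+\sqrt T\omega/\eps])$, which is still
of order $\eps^{-2}$.

The lower bound (Theorem~\ref{thm:lower}) holds for all randomized algorithms,
already when $g$ is the $\ell_2$ or $\ell_\infty$ norm. Its main ingredient is
that projecting a fresh vector onto the kernel of a Gaussian matrix stays hard
after a number of preprocessing queries proportional to the dimension.

For the split formulation of \eqref{P}, the sketch removes $\kappa$ as well and
allows any closed convex $g$ that is bounded below (Theorem~\ref{thm:sp}).

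\subsection{Notations and definitions}
An unmarked norm is Euclidean or spectral. We write $P_E$ for the orthogonal
projector onto a subspace $E$, $\iota_X$ for the indicator of $X$, $g^*$ for the
conjugate of $g$, and
$\prox_{H/\tau}(v)=\argmin_x\{H(x)+\frac\tau2\|x-v\|^2\}$. The notation $\tO$
hides powers of $\log(2+s)$, where $s$ ranges over $T$, $G/\eps$,
$\|\nabla f_0(x^0)\|/\eps$ and $\eps/(L\delta)$.

\begin{definition}[\cite{LLX}]
A point $x$ is an \emph{$\eps$-KKT point} of \eqref{P} if $\|Ax+b\|\le\eps$ and
$\|\nabla f_0(x)+\bar A^\top z+A^\top\lambda\|\le\eps$ for some
$z\in\partial g(\bar Ax+\bar b)$ and $\lambda\in\R^n$. Any point within distance
$\delta$ of such an $x$ is a \emph{$(\delta,\eps)$-KKT point}.
\end{definition}

\subsection{Organization}
Section~\ref{sec:rel} discusses earlier work. Sections~\ref{sec:up} and
\ref{sec:low} prove the upper and lower bounds, and Section~\ref{sec:con}
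concludes.

\section{Related work}\label{sec:rel}
Penalty methods reach $\eps$-KKT points of linearly constrained composite
problems at the rate $\eps^{-3}$ \cite{KMM}, or $\eps^{-5/2}$ under Slater's
condition \cite{LMX}. The $\eps^{-2}$ bounds for polyhedral terms in
\cite{ZL,LLX} depend on error bound constants. For nonconvex-concave minimax
problems, Pan, Zheng and Li \cite{PZL} prove that $\eps^{-3}$ is the optimal
deterministic rate for near-stationarity and $\eps^{-5/2}$ for primal-dual
stationarity. Their class bounds an operator norm and a dual diameter, which
does not bound $w$. The lower bounds of \cite{SH,LLXlow} concern methods
restricted to linear spans.

The exponent $2/3$ is known from matrix games. Karmarkar, O'Carroll and Sidford
\cite{KOS} solve one $\ell_2$-$\ell_1$ game with $\tO(\eps^{-2/3})$ products,
matching the deterministic lower bound of Kornowski and Shamir \cite{KS}. They
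learn low-rank models in local norms and amortize this work over subproblems.
Our balance between learning and iterating has the same form as theirs. Paying
their rate at each of $T$ proximal steps, however, would cost $\eps^{-8/3}$. We
use a model that is valid on the whole dual space at once, which moves $T$
inside the power $2/3$. Sketches are established preconditioners for least
squares \cite{RT,PW}. The second loop of Algorithm~\ref{alg} adapts the recursive
regularization of Allen-Zhu \cite{AZ}.

Our lower bound uses the randomly rotated chains of Carmon et al.\ \cite{CDHS}.
It also uses the fact that the unexplored block of a Gaussian matrix remains
Gaussian. Braverman et al.\ \cite{BHSW} exploit this for regression, and Wu and
Fang \cite{WF} for a single matrix game with two-sided queries. See \cite{DEM}
for linear systems. Zhang et al.\ \cite{Zhang} defeat preprocessing in a
nonconvex chain by revealing fresh forcing directions in large eigenspaces. To
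reach \eqref{main} we need such a conclusion when the number of rows is only
proportional to the total query budget. Lemmas~\ref{lem:null} and \ref{lem:pre}
provide it.

\section{Convergence and complexity analysis of Algorithm~\ref{alg}}
\label{sec:up}

\subsection{Number of outer iterations}

\begin{lemma}\label{lem:outer}
Let $H$ be any proper closed convex function such that $F=f_0+H$ satisfies
$F(x^0)-\inf F\le\Delta$. Suppose that every call to $\mathrm{Prox}$ satisfies
\eqref{acc}. Put $T_1=\lceil2\Delta/(Lr^2)\rceil\le800T$, and let $\bar x^{t+1}$
be the exact proximal point approximated by $x^{t+1}$.
\begin{enumerate}
\item[(a)] The first loop has at most $T_1$ iterations. At the last one,
$\|\bar x^{t+1}-x^t\|\le4r$ and $F(\bar x^{t+1})\le F(x^0)+\frac32Lr^2T_1$.
\item[(b)] The output is within $\delta$ of a point $\hat y$ with
$\dist(0,\nabla f_0(\hat y)+\partial H(\hat y))\le\eps$.
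\item[(c)] Every center $v$ passed to $\mathrm{Prox}$ satisfies
$L\|v-x^0\|=O(T\eps+\|\nabla f_0(x^0)\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Set $\bar x^0=x^0$, so that $\|x^t-\bar x^t\|\le e/\tau_0\le r$ for all $t$.
The point $\bar x^{t+1}$ minimizes
\[
m_0(x)=f_0(x^t)+\nabla f_0(x^t)^\top(x-x^t)+L\|x-x^t\|^2+H(x).
\]
Smoothness of $f_0$ gives
\[
F(\bar x^{t+1})+\tfrac L2\|\bar x^{t+1}-x^t\|^2
\le m_0(\bar x^{t+1})\le m_0(\bar x^t)\le F(\bar x^t)+\tfrac32Lr^2 .
\]
Summing over at most $T_1$ iterations gives the bound on $F$, and also
\begin{equation}\label{sum}
\sum_t\|\bar x^{t+1}-x^t\|^2\le2\Delta/L+3r^2T_1\le4r^2T_1 .
\end{equation}
If $T_1$ iterations are performed, one of them has $\|\bar x^{t+1}-x^t\|\le2r$
and hence passes the stopping test. At the stop, $\|\bar x^{t+1}-x^t\|\le r+3r$.

(b) Fix the last $t$ and define $m_{i+1}=m_i+\frac{\tau_i}2\|\cdot-y^i\|^2$. Up
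to a constant, $m_i=H+\frac{\tau_i}2\|\cdot-v^i\|^2$. Its minimizer $\hat y^i$
therefore satisfies $\|y^i-\hat y^i\|\le e/\tau_i$. The firmly nonexpansive map
$\prox_{m_i/\tau_i}$ fixes $\hat y^i$ and sends $y^i$ to $\hat y^{i+1}$. Thus
\[
\|\hat y^{i+1}-\hat y^i\|^2+\|\hat y^{i+1}-y^i\|^2\le(e/\tau_i)^2 .
\]
Put $\hat y=\hat y^S$. A geometric sum gives $\|\hat y-y^i\|\le2e/\tau_i$ for
$i<S$, and so $\|\hat y-x^t\|\le5r$. The optimality condition of $m_S$ is
\[
0\in\nabla f_0(x^t)+2L(\hat y-x^t)+\sum_{i<S}\tau_i(\hat y-y^i)
+\partial H(\hat y).
\]
The distance in (b) is then at most $3L\cdot5r+2Se<\eps$. Also,
$\|y^S-\hat y\|\le e/\tau_S\le\delta$.

(c) By \eqref{sum} and Cauchy--Schwarz, every iterate has
$\|x^t-x^0\|\le3rT_1$. Hence
$\|\nabla f_0(x^t)\|\le\|\nabla f_0(x^0)\|+3LrT_1$, which bounds $v^0$. Each
later $v^i$ is a convex combination of $v^0$ and points $y^l$ within $7r$ of
$x^t$.
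\end{proof}

\subsection{Number of inner iterations}
We use the matrix deviation inequality \cite{LMPV}. For a bounded set
$\mathcal S\subset\R^d$ and a $k\times d$ standard Gaussian matrix $Z$, it states
that
\[
\E\sup_{x\in\mathcal S}\big|\|Zx\|-\sqrt k\|x\|\big|
\le C_{\rm dev}\,\E\sup_{x\in\mathcal S}|\gamma^\top x|,
\]
where $C_{\rm dev}$ is an absolute constant. Taking
$\mathcal S=\{K^\top z:\|z\|_*\le1\}$ and applying Markov's inequality gives the
following.

\begin{lemma}\label{lem:sketch}
Let $K$ be any matrix, let $B$ be its sketch as in \eqref{KB}, and let $\rho>0$
satisfy $\rho\ge10C_{\rm dev}\E\|K\gamma\|_Y/\sqrt k$. With probability at least
$9/10$,
\begin{equation}\label{dev}
\big|\|B^\top z\|-\|K^\top z\|\big|\le\rho\|z\|_*\qquad\text{for all }z.
\end{equation}
\end{lemma}

Since \eqref{dev} is uniform in $z$, it also covers iterates that depend on $B$.
Put $q(z)=\frac12\|K^\top z\|^2$, write
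$q(z';z)=q(z)+\nabla q(z)^\top(z'-z)$, and define the known norm
\[
\|z\|_B^2=\|B^\top z\|^2+\rho^2\|z\|_*^2 .
\]
A \emph{descent step} from $z$ returns a minimizer $z^+$ of
$q(\cdot\,;z)+\|\cdot-z\|_B^2+\Psi$.

For a $\beta$-regular norm, an \emph{accelerated cycle} of length $j$ from $z$ is
the following instance of Nesterov's method \cite{Nes}. Set $z_0=u_0=z$,
$s_i=i/4$, $S_i=i(i+1)/8$ and
\[
\phi_0(z')=\tfrac12\|B^\top(z'-z)\|^2+\tfrac12\beta\rho^2\|z'-z\|_*^2 .
\]
For $i=1,\dots,j$, compute
\begin{align*}
y_i&=(S_{i-1}z_{i-1}+s_iu_{i-1})/S_i,&
\phi_i&=\phi_{i-1}+s_i\big[q(\cdot\,;y_i)+\Psi\big],\\
u_i&=\argmin\phi_i,&
z_i&=(S_{i-1}z_{i-1}+s_iu_i)/S_i .
\end{align*}
Each step of either kind uses one product with $K$ and one with $K^\top$. The
minimizations involve only known data.

\begin{lemma}\label{lem:inner}
Suppose \eqref{dev} holds, $\Psi$ is proper, closed and convex, and $z^*$
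minimizes $D=q+\Psi$. Let $\gap=D-D(z^*)$, $z\in\dom\Psi$ and $h=z^*-z$. Then
\begin{align}
\tfrac12\|K^\top h\|^2&\le\gap(z),\label{growth}\\
\gap(z^+)&\le(1-\alpha)\gap(z)+\alpha^2\big(4\gap(z)+3\rho^2\|h\|_*^2\big)
\quad\text{for all }\alpha\in[0,1],\label{plain}\\
\gap(z_j)&\le\big(16\gap(z)+12\beta\rho^2\|h\|_*^2\big)/j^2 .\label{fast}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{growth} follows from $-\nabla q(z^*)\in\partial\Psi(z^*)$. By
\eqref{dev}, for all $z',z''$,
\begin{equation}\label{two}
q(z'')\le q(z'';z')+\|z''-z'\|_B^2,\qquad
\|B^\top h\|^2\le4\gap(z)+2\rho^2\|h\|_*^2 .
\end{equation}
Compare $z^+$ with $z+\alpha h$ in the descent step. Convexity and the first
inequality in \eqref{two} give
$D(z^+)\le(1-\alpha)D(z)+\alpha D(z^*)+\alpha^2\|h\|_B^2$. The second inequality
then gives \eqref{plain}.

For \eqref{fast}, note that each $\phi_i$ is $1$-strongly convex in
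$\|\cdot\|_B$. We claim that $S_iD(z_i)\le\phi_i(u_i)$, which is clear for $i=0$.
By induction and convexity,
\begin{align*}
\phi_i(u_i)
&\ge S_{i-1}D(z_{i-1})+\tfrac12\|u_i-u_{i-1}\|_B^2
+s_i\big[q(u_i;y_i)+\Psi(u_i)\big]\\
&\ge S_i\Big[q(z_i;y_i)+\Psi(z_i)+\frac{S_i}{2s_i^2}\|z_i-y_i\|_B^2\Big]
\ge S_iD(z_i),
\end{align*}
where the last step uses $S_i\ge2s_i^2$ and \eqref{two}. Since
$\phi_j(u_j)\le\phi_0(z^*)+S_jD(z^*)$, we get $\gap(z_j)\le8\phi_0(z^*)/j^2$.
Finally, \eqref{two} gives $\phi_0(z^*)\le2\gap(z)+\frac32\beta\rho^2\|h\|_*^2$.
\end{proof}

\subsection{Total number of oracle calls}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold. With probability at least $9/10$,
Algorithm~\ref{alg} returns a point within $\delta$ of a feasible $\eps$-KKT
point of \eqref{P} after the following number of oracle calls.
\begin{enumerate}
\item[(a)] For a $\beta$-regular norm, with accelerated cycles and
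$k=1+\lfloor(Tw/\eps)^{2/3}\rfloor$:
\[
\tO\big(\kappa\,[\,T+(Tw/\eps)^{2/3}\,]\big).
\]
\item[(b)] For an arbitrary norm, with descent steps and
$k=1+\lfloor\sqrt T\omega/\eps\rfloor$:
\[
\tO\big(\kappa\,[\,T+\sqrt T\,\omega/\eps\,]\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The sketch.} If $M$ is a square matrix with $\|M\|\le1$, then $\gamma$ has
the law of $M\gamma+(I-MM^\top)^{1/2}\gamma'$ for an independent copy $\gamma'$.
Jensen's inequality gives $\E\|\bar AM\gamma\|_Y\le G/2$. Taking $M$ to be a
rank-one projector shows that $\|\bar Ax\|_Y\le G\|x\|$ for all $x$. Taking
$M=(\widetilde P-P)/\zeta$ shows that
$\E\|K\gamma\|_Y\le\omega+\zeta G\le\omega+e$. We set
$\rho=10C_{\rm dev}(\omega+e)/\sqrt k$ and work on the event \eqref{dev}.

\emph{Solving the dual.} Because $g$ is $1$-Lipschitz, $\dom\Psi$ lies in the
unit ball of $\|\cdot\|_*$. Hence $z^*$ exists and $\|h\|_*\le2$ in
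Lemma~\ref{lem:inner}. The starting point belongs to $\partial g(c)$, so it
minimizes $\Psi$ and has gap at most $G^2/2$.

In case (a), take $j=\lceil6+40\sqrt\beta\rho/e\rceil$. By \eqref{fast}, each
cycle replaces the gap by at most $\frac12\gap+e^2/32$. In case (b), take
$\alpha=\min\{1/8,e^2/(384\rho^2)\}$. By \eqref{plain}, each step replaces the
gap by at most $(1-\alpha/2)\gap+\alpha e^2/32$. Both recursions have fixed point
$e^2/16$. The gap is therefore at most $e^2/8$ after
\begin{equation}\label{steps}
\tO\Big(1+\frac{w}{\eps\sqrt k}\Big)\text{ steps in case (a)},\qquad
\tO\Big(1+\frac{\omega^2}{\eps^2k}\Big)\text{ steps in case (b)}.
\end{equation}
These numbers can be computed in advance.

\emph{Recovering the primal point.} Let $u^*$ and $\tilde u$ minimize,
respectively,
\[
g\big(\bar A(v_X+Pu)+\bar b\big)+\tfrac\tau2\|u\|^2
\qquad\text{and}\qquad g(Ku+c)+\tfrac\tau2\|u\|^2 .
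\]
Then $u^*\in\ker A$ and $\prox_{H/\tau}(v)=v_X+u^*$. Fenchel duality gives
$\tilde u=-K^\top z^*/\tau$. Both minimizers have norm at most $G/\tau$, and on
that ball the two objectives differ by at most $2\zeta G^2/\tau$. Adding their
strong convexity inequalities gives $\tau\|u^*-\tilde u\|^2\le4\zeta G^2/\tau$,
that is, $\tau\|u^*-\tilde u\|\le e/4$. By \eqref{growth},
$\|K^\top(z-z^*)\|\le e/2$. Since $\tau\|\tilde v-v_X\|\le\zeta G\le e/64$,
condition \eqref{acc} holds.

As $g$ is finite, $\partial H(x)=\bar A^\top\partial g(\bar Ax+\bar b)+
\operatorname{range}A^\top$ on $X$. Lemma~\ref{lem:outer}(b) now proves
correctness.

\emph{Counting calls.} A product with $K$ or $K^\top$ costs $\tO(\kappa)$ calls.
Computing $\tilde v$ costs $O(\kappa\log(2+\tau\|v-x^0\|/(\zeta G)))$ calls,
which is $\tO(\kappa)$ by Lemma~\ref{lem:outer}(c). There are $k$ products for the
sketch and at most $T_1+S$ calls to $\mathrm{Prox}$. Substituting the stated
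values of $k$ into \eqref{steps} completes the proof.
\end{proof}

\begin{corollary}\label{cor}
Let $a_i^\top$ be the rows of $\bar AP$. Theorem~\ref{thm:upper}(a) applies with
\begin{enumerate}
\item[(i)] $w=l_g\|\bar AP\|_F$, if $g$ is $l_g$-Lipschitz in the Euclidean norm;
\item[(ii)] $w=\sum_iR_i$, if $g$ is $1$-Lipschitz in $\ell_1$ and positive
bounds $R_i\ge\|a_i\|$ are known;
\item[(iii)] $w=O(\max_i\|a_i\|\log2\bar n)$, if $g$ is $1$-Lipschitz in
$\ell_\infty$;
\item[(iv)] $w=O(\max_i\|P\bar A^\top u_i\|\log2V)$, if
$g(y)=\max_{i\le V}(u_i^\top y+c_i)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), use the Euclidean norms $l_g\|y\|$ and
$(\sum_jR_j)^{1/2}(\sum_iy_i^2/R_i)^{1/2}$, and bound the mean by the root mean
square. For (iii), use $\ell_p$ with $p=\max\{2,\log\bar n\}$. Then $\beta<p$ and
$\E\|\bar AP\gamma\|_p\le\sqrt p\,\bar n^{1/p}\max_i\|a_i\|$. For (iv), apply
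(iii) to the maximum function and the matrix with rows $u_i^\top\bar A$.
\end{proof}

Part (iv) covers every finite-valued regularizer in the polyhedral class of
\cite{LLX}, with arbitrary $b$ and $\bar b$.

\subsection{The split formulation without a constraint qualification}
\label{sec:sp}
The second criterion in \cite{LLX} treats $y=\bar Ax+\bar b$ as a constraint that
may be violated by $\eps$. In this subsection $K=[\bar A;A]$ and
$c_0=[\bar b;b]$. The residual is measured in a $\beta$-regular norm
$\|\cdot\|_Y$ on $\R^{\bar n+n}$, and $\omega>0$ is a bound on $\E\|K\gamma\|_Y$.
Here $\tO$ hides logarithms of $T$, $\beta$, $\omega/L$ and
$\|\nabla f_0(x^0)\|/\eps$.

\begin{theorem}\label{thm:sp}
Let $f_0$ be $L$-smooth, let $g$ be proper, closed and convex, and let $\bar A,A$
be arbitrary. Suppose $x^0\in X$, $F_0(x^0)-\inf f_0-\inf g\le\Delta$ and
$\eps^2\le L\Delta$. With probability at least $9/10$ and
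\[
\tO\big([\,L+L^{1/3}(\beta\omega)^{2/3}\,]\,\Delta\,\eps^{-2}\big)
\]
oracle calls, one can find $x$, $y$ and $z=(z_1,z_2)$ such that
\[
z_1\in\partial g(y),\qquad\|\nabla f_0(x)+K^\top z\|\le\eps,\qquad
\|(\bar Ax+\bar b-y,\ Ax+b)\|_Y\le\eps .
\]
\end{theorem}

\begin{proof}
Put $\mu=\eps^2/(40\Delta)$ and
$g_\mu(u)=\min_y\{g(y)+\|u-(y,0)\|_Y^2/(2\mu)\}$. The conjugate
$g_\mu^*(z)=g^*(z_1)+\frac\mu2\|z\|_*^2$ is $(\mu/\beta)$-strongly convex, so
$\nabla g_\mu$ is $(\beta/\mu)$-Lipschitz. If $y$ attains the minimum and
$z=\nabla g_\mu(u)$, then
\begin{equation}\label{res}
z_1\in\partial g(y),\qquad\|u-(y,0)\|_Y=\mu\|z\|_* .
\end{equation}
As before, $\|Kx\|_Y\le2\omega\|x\|$.

Run the first loop of Algorithm~\ref{alg} with $H(x)=g_\mu(Kx+c_0)$ and a
tolerance $e\le\eps/10$ fixed below. For $F=f_0+H$ we have $F(x^0)\le F_0(x^0)$
and $F\ge\inf f_0+\inf g$. By Lemma~\ref{lem:outer}(a), the last exact point
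$\bar x$ satisfies $\|\nabla F(\bar x)\|\le3L\cdot4r=0.6\eps$ and
$F(\bar x)-\inf f_0-\inf g\le5\Delta$. Its residual in \eqref{res} is thus at
most $\sqrt{10\mu\Delta}=\eps/2$. Choose the largest $e\le\eps/10$ with
\[
(L+4\beta\omega^2/\mu)\,e/\tau_0\le0.4\eps,\qquad
2\beta\omega\,e/\tau_0\le\eps/2 .
\]
The last computed iterate $x$ is within $e/\tau_0$ of $\bar x$. Together with the
pair $(y,z)$ from \eqref{res} at $u=Kx+c_0$, it has the required properties.

To implement $\mathrm{Prox}(v,\tau_0)$, use \eqref{dual} with $g_\mu$ in place of
$g$, with $\tilde v=v$ and $c=Kv+c_0$. Take $\rho=10C_{\rm dev}\omega/\sqrt k$.
Strong convexity gives $\|h\|_*^2\le2\beta\gap(z)/(\tau_0\mu)$. By \eqref{fast},
a cycle of length $O(1+\beta\omega/\sqrt{kL\mu})$ halves the gap. The starting
point $z=\nabla g_\mu(c)$ has gap at most $2\omega^2\|z\|_*^2$, where
$\|z\|_*\le\sqrt{2\Delta/\mu}+2\beta\omega\|v-x^0\|/\mu$. By
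Lemma~\ref{lem:outer}(c) and \eqref{growth}, $\tO(1)$ cycles give \eqref{acc}.
The total cost is $\tO(k+T+T\beta\omega/\sqrt{kL\mu})$. Take
$k=\lceil(T\beta\omega/\sqrt{L\mu})^{2/3}\rceil$.
\end{proof}

For Euclidean residuals one can take $\beta\omega=\|K\|_F$. For entrywise
residuals one can take $\beta\omega$ to be the largest row norm of $K$ times
$O(\log^{3/2}(2\bar n+2n))$. Letting $g$ be the indicator of an orthant covers
arbitrary systems of linear inequalities.

\section{A matching lower bound}\label{sec:low}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_*,C_*>0$ with the following property. Let
$L,\Delta,w,\eps>0$ and $\kappa\ge1$ satisfy $L\Delta\ge C_*\eps^2$, and let $g$
be $\|\cdot\|/\sqrt{\bar n}$ or $\|\cdot\|_\infty$. There is a distribution on
instances of \eqref{P} satisfying Assumption~\ref{ass}, with $x^0=0$, $b=0$,
$\bar b=0$ and all rows of $\bar AP$ of norm at most $w$, on which every
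randomized algorithm making at most
\[
c_*\,\kappa\,\big[\,T+(Tw/\eps)^{2/3}\,\big]
\]
oracle calls returns an $(\eps/L,\eps)$-KKT point with probability at most $1/8$.
The dimensions are polynomial in $T$, $\kappa$ and $1+w/\eps$.
\end{theorem}

By Corollary~\ref{cor}(i) and (iii), these instances have width parameter at most
$w$ and $O(w\log2\bar n)$, respectively. Theorems~\ref{thm:upper} and
\ref{thm:lower} therefore establish \eqref{main}.

\subsection{Exploring the kernel of a Gaussian matrix}
Let $\Gamma$ be an $(m-\nu)\times m$ standard Gaussian matrix. Its kernel has
dimension $\nu$ almost surely; let $\Pi$ be the projector onto it. A
\emph{product query} $(x,y)$ returns $(\Gamma x,\Gamma^\top y)$. We call $x$ the
right query and $y$ the left query. Algorithms may use any randomness independent
of $\Gamma$.

\begin{lemma}\label{lem:null}
If an algorithm makes at most $q\le m/6$ product queries and $E$ is the span of
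its right queries, then $\E\tr(\Pi P_E)\le2q\nu/m$.
\end{lemma}

\begin{proof}
After each right query $x$, also reveal the answer to the left query $\Gamma x$.
Consider the moment when a new right query $x$ has been chosen. Let $V$ and $Y$
be the spans of the earlier right and left queries. Then $\Gamma V\subset Y$,
$\dim V\le q$ and $\dim Y\le2q$.

Condition on the past. The maps $\Gamma P_V$ and $P_Y\Gamma$ are known, and
$Z=P_{Y^\perp}\Gamma|_{V^\perp}$ is a standard Gaussian map from $V^\perp$ to
$Y^\perp$. This follows by induction, since in suitable orthonormal bases each
left or right query reveals at most one row or column of the remaining block; see
also \cite[Lemma~5.1]{WF}. The subspace
\[
\mathcal S=\{s\in V^\perp:P_Y\Gamma s\in\Gamma V\}
\]
is known and has dimension at least $m-3q\ge m/2$.

A vector $s\in V^\perp$ belongs to $\mathcal N:=P_{V^\perp}\ker\Gamma$ exactly
when $\Gamma s\in\Gamma V$. Because $\Gamma V\subset Y$, this is equivalent to
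$s\in\mathcal S$ and $Zs=0$. Hence the conditional law of $\mathcal N$ is
invariant under orthogonal maps of $\mathcal S$. Since $\dim\mathcal N\le\nu$,
the conditional mean of $P_{\mathcal N}$ is at most $(2\nu/m)P_{\mathcal S}$.

If $x\notin V$, let $u$ be the unit vector along $P_{V^\perp}x$. Every unit vector
$a\in\ker\Gamma$ satisfies $u^\top a=u^\top P_{V^\perp}a\le\|P_{\mathcal N}u\|$.
Thus $\|\Pi u\|^2\le\|P_{\mathcal N}u\|^2$, whose conditional mean is at most
$2\nu/m$. The successive vectors $u$ form an orthonormal basis of $E$, and
summing over them proves the lemma.
\end{proof}

\begin{lemma}\label{lem:pre}
Suppose an algorithm makes at most $q_1$ product queries, then receives an
independent $\gamma\sim N(0,I_m)$, and then makes at most $q_2$ further queries.
Assume $q_1+\nu q_2\le\vartheta m$ with $\vartheta\le1/6$. The probability that
one of the further right queries satisfies
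\[
x\ne0,\qquad x^\top\Pi\gamma/\sqrt\nu\ge\|x\|/5
\]
is at most $C_{\rm pre}\sqrt\vartheta$, for an absolute constant $C_{\rm pre}$.
\end{lemma}

\begin{proof}
Let $p$ be this probability. Run the first phase once. From its final state, run
$\nu$ copies of the second phase with independent inputs
$\gamma^1,\dots,\gamma^\nu$. Let $E$ be the span of all right queries, and put
\[
X_1=\tr(\Pi P_E)/\nu\in[0,1],\qquad
X_2=\|\Pi[\gamma^1,\dots,\gamma^\nu]\|^2/\nu .
\]
Lemma~\ref{lem:null} gives $\E X_1^2\le\E X_1\le2\vartheta$. The variable
$\nu X_2$ is distributed as the squared norm of a $\nu\times\nu$ standard
Gaussian matrix, so $\E X_2^2=O(1)$. If copy $i$ succeeds, then
$\|P_E\Pi\gamma^i\|^2\ge\nu/25$. On the other hand,
\[
\sum_i\|P_E\Pi\gamma^i\|^2
\le\|P_E\Pi\|_F^2\,\|\Pi[\gamma^1,\dots,\gamma^\nu]\|^2=\nu^2X_1X_2 .
\]
Taking expectations gives $p/25\le\E X_1X_2=O(\sqrt\vartheta)$ by
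Cauchy--Schwarz.
\end{proof}

\subsection{A hard instance}
The instance has $J$ stages. Stage $j$ pushes $x$ along a vector $h_j$, and it
can be passed only by a query correlated with $\Pi h_j$.

Fix $\alpha\in(0,1/30]$ with $C_{\rm pre}\sqrt{5\alpha}\le1/20$. Given positive
integers $J,\kappa_0,N_0$, set
\[
N=\kappa_0N_0,\qquad\nu=C_\nu J,\qquad m=N\nu,\qquad M=\lfloor\alpha N\rfloor .
\]
The integer $C_\nu$ is a large absolute constant, chosen after $C_0$ and $C_3$
below. Split $\Gamma=[\Gamma_1;\Gamma_2]$, where $\Gamma_1$ has
$\bar n=(N_0-1)\nu$ rows and $\Gamma_2$ has $n=m-N_0\nu$ rows. A block without
rows is omitted, so $N_0=1$ means no regularizer and $\kappa_0=1$ means no
constraint. Let $W=\Gamma^\top\Gamma/m$, and let $P$ be the projector onto
$\ker\Gamma_2$.

\paragraph{Spectral bounds.}
An $a\times(a+s)$ standard Gaussian matrix $Z$ with $a,s\ge2$ satisfies
\[
\E\|Z^\dagger\|_F^2=\frac a{s-1},\qquad
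\E\|Z^\dagger\|\le\frac{3\sqrt{a+s}}s,\qquad
\Pr\big(\|Z\|>3\sqrt{a+s}\big)\le\exp\Big(-\frac{a+s}2\Big);
\]
see \cite[Propositions~10.1--10.3]{HMT}. Apply these facts and Markov's
inequality to $\Gamma$, to $\Gamma_2$, and to $\Gamma_1$ restricted to
$\ker\Gamma_2$. The last is, given $\Gamma_2$, a standard Gaussian map on a space
of dimension $N_0\nu$. For an absolute constant $C\ge1$, the following hold with
probability at least $0.95$:
\begin{equation}\label{spec}
\begin{gathered}
\text{the nonzero eigenvalues of $W$ lie in }[(CN)^{-2},9],
\qquad\tr W^\dagger\le CN^2\nu,\\
\text{the singular values of $\Gamma_2$ lie in }
[\sqrt m/(C\kappa_0),\,3\sqrt m],\\
\text{the nonzero singular values of $\Gamma_1P$ lie in }
[\sqrt{\nu/N_0}/C,\,3\sqrt{N_0\nu}].
\end{gathered}
\end{equation}

\paragraph{The stage vectors.}
Define a polynomial $p_1$ of degree $M$ by
\[
p_1(9\sin^2t)=\frac{\sin((2M+1)t)}{(2M+1)\sin t}.
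\]
Then $p_1(0)=1$ and $p_1(\lambda)^2\le\min\{1,9/(\alpha^2N^2\lambda)\}$ on
$(0,9]$. Draw independent $\gamma_1,\dots,\gamma_J\sim N(0,I_m)$ and set
\[
h_j=p_1(W)\gamma_j/\sqrt\nu,\qquad\pi_j=\Pi h_j=\Pi\gamma_j/\sqrt\nu .
\]
Under \eqref{spec}, $\|p_1(W)\|\le1$ and $\|p_1(W)\|_F^2\le(1+9C/\alpha^2)\nu$.
By \cite[Proposition~10.1]{HMT}, the conditional mean of $\|[h_1,\dots,h_J]\|$ is
at most $(\|p_1(W)\|_F+\sqrt J)/\sqrt\nu=O(1)$. This norm is therefore at most an
absolute constant $C_0\ge1$ with conditional probability at least $0.99$.

Let $p_2$ be a rescaled Chebyshev polynomial of degree $O(N\log(200C_0))$ with
$p_2(0)=1$ and $|p_2|\le1/(100C_0)$ on $[(CN)^{-2},9]$. Set $\xi_j=p_2(W)h_j$.
Since $\nu\|\pi_j\|^2\sim\chi^2_\nu$, Chebyshev's inequality gives
$|\|\pi_j\|-1|\le0.01$ for all $j$ with probability at least $0.99$ when $C_\nu$
is large. Consequently, the event $\mathcal E$ that \eqref{spec} and
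\begin{equation}\label{frames}
\begin{gathered}
\|[h_1,\dots,h_J]\|\le C_0,\qquad\|[\xi_1,\dots,\xi_J]\|\le C_0,\\
\|\xi_j-\pi_j\|\le0.01,\qquad|\|\pi_j\|-1|\le0.01\qquad(j\le J)
\end{gathered}
\end{equation}
both hold has probability at least $0.9$.

\paragraph{The matrices.}
The variable of the instance is $(x,v)\in\R^m\times\R^D$, where $D$ is fixed
later. The matrices act on $x$ only:
\[
\bar A=CC_0N_0\,\Gamma_1,\qquad A=\Lambda\Gamma_2 ,
\]
with a large deterministic $\Lambda$. On $\mathcal E$ we have
$\kappa(A)\le3C\kappa_0$, and the rows of $\bar AP$ have norm
$O(N_0^{3/2}\sqrt J)$. Both choices of $g$ are norms with
$g\ge\|\cdot\|/\sqrt{N_0\nu}$. Hence \eqref{spec} gives
\begin{equation}\label{exact}
g(\bar Ax)\ge C_0\|(I-\Pi)x\|\ge|h_j^\top(I-\Pi)x|
\qquad(x\in\ker A,\ j\le J).
\end{equation}

\paragraph{The smooth term.}
Fix a $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$
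on $[1,\infty)$ and $\theta'>0$ on $(0,1)$. Define
\[
\varphi(t)=\theta\Big(\frac{t-1}3\Big),\qquad\sigma(t)=\theta(t-2),\qquad
\psi(t)=\theta(4t-1),\qquad\chi(t)=1-\theta(t-1).
\]
Fix also a bounded $C^\infty$ function $\ell$ with bounded second derivative,
$|\ell'|\le1$, and $\ell(t)=t$ on $[-2,2]$. Let
$d_j(x)=\xi_j^\top x/\sqrt{1+\|x\|^2}$. For $u\in\R^J$, with the conventions
$u_0=3$ and $u_{J+1}=0$, put
\begin{multline*}
\Phi(x,u)=-\sum_{j=1}^J\Big\{C_1\varphi(u_j)+\sigma(u_{j+1})\arctan u_j\\
+\sigma(u_{j-1})\big(1-\sigma(u_j)\big)
\big[\ell(h_j^\top x)+\psi(d_j(x))\arctan u_j\big]\Big\}.
\end{multline*}
On $[2,3]$ the derivative $\varphi'$ is bounded away from zero, and all other
contributions to $\partial_{u_j}\Phi$ are bounded. We can therefore fix an
absolute constant $C_1$ such that
\begin{equation}\label{push}
\partial_{u_j}\Phi\le-1\qquad\text{whenever }u_j\in[2,3].
\end{equation}
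Let $U\in\R^{D\times J}$ be an independent, uniformly random matrix with
orthonormal columns $U_j$, and define
\[
f(x,v)=\chi(\|v\|/R)\,\Phi(x,U^\top v)+\tfrac12\|x\|^2+\tfrac\eta2\|v\|^2 .
\]
We have $|\Phi|=O(J)$ and $\|\nabla_u\Phi\|=O(\sqrt J)$. For every $R\ge\sqrt J$,
the $v$-gradient of the first term of $f$ thus has norm at most $C_2\sqrt J$,
with $C_2$ absolute. We set $R=(C_2+2)\sqrt J/\eta$.

\begin{lemma}\label{lem:inst}
There are absolute constants $\eta\in(0,1/20)$ and $L_0,\Delta_0\ge1$ such that
the following hold on $\mathcal E$.
\begin{enumerate}
\item[(a)] $f$ is $L_0$-smooth and $f(0)-\inf f\le\Delta_0J$.
\item[(b)] Suppose that $z\in\partial g(\bar Ax)$,
$\|\nabla f(x,v)+(\bar A^\top z+A^\top\lambda,0)\|\le\eta$, and
\begin{equation}\label{feas}
\|(I-P)x\|+2g\big(\bar A(I-P)x\big)\le\eta .
\end{equation}
Then $\|v\|<R$ and $U_J^\top v\ge2$.
\end{enumerate}
\end{lemma}

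\begin{proof}
(a) Regard $\Phi$ as a function of the $3J$ scalars $u_j,h_j^\top x,d_j$. Each
occurs in at most three summands, and the summands have bounded derivatives up to
order two. In these scalars the gradient is $O(\sqrt J)$ and the Hessian is
$O(1)$.

The map $x\mapsto x/\sqrt{1+\|x\|^2}$ has first and second derivatives bounded
independently of $m$. By \eqref{frames}, the map from $(x,u)$ to the scalars has
a bounded Jacobian. The only other term in the Hessian of $\Phi$ is
$\sum_ja_j\nabla^2d_j$, where $a_j=\partial\Phi/\partial d_j$. Since
$\psi'(0)=0$, we have $|a_j|=O(|d_j|)$. Then \eqref{frames} gives $\|a\|=O(1)$
and $\|\sum_ja_j\xi_j\|=O(1)$, so this term is also $O(1)$.

The cutoff has gradient $O(1/R)$ and Hessian $O(1/R^2)$, and $R\ge\sqrt J$. The
product rule now gives smoothness. The gap bound follows from $|\Phi|=O(J)$.

(b) Stationarity in $v$ gives $\eta\|v\|\le C_2\sqrt J+\eta$. Hence $\|v\|<R$,
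and the cutoff equals $1$ nearby. With $u=U^\top v$ we obtain
$|\partial_{u_j}\Phi+\eta u_j|\le\eta$ for all $j$. By \eqref{push}, none of
$u_1,\dots,u_J$ lies in $[2,3]$. So $\sigma(u_j)\in\{0,1\}$, $\sigma'(u_j)=0$,
and
\[
-\partial_{u_j}\Phi=C_1\varphi'(u_j)
+\frac{\sigma(u_{j+1})+\sigma(u_{j-1})(1-\sigma(u_j))\psi(d_j)}{1+u_j^2}\ge0 .
\]
It follows that $u_j\ge-1$. If $u_j<2$, then $-\partial_{u_j}\Phi\le3\eta$, and
therefore
\[
\sigma(u_{j+1})+\sigma(u_{j-1})\psi(d_j)\le15\eta<1 .
\]
In particular, $u_j<2$ implies $u_{j+1}<2$.

Suppose that $u_J<2$, and let $j$ be the first index with $u_j<2$. Then
$\sigma(u_{i-1})(1-\sigma(u_i))$ equals $1$ for $i=j$ and $0$ otherwise, and
$\psi(d_j)\le15\eta$. A nonnegative function with bounded second derivative
satisfies $|\psi'|=O(\sqrt\psi)$. Stationarity in $x$ thus reads
\begin{equation}\label{statx}
x-s\,h_j+\bar A^\top z+A^\top\lambda=O(\sqrt\eta),\qquad
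s:=\ell'(h_j^\top x)\in[-1,1].
\end{equation}
Applying $\Pi$ gives $\Pi x=s\pi_j+O(\sqrt\eta)$.

Next let $x^\perp=(P-\Pi)x\in\ker A$. Since $g$ is a norm and
$z\in\partial g(\bar Ax)$, \eqref{exact} and \eqref{feas} give
\[
z^\top\bar Ax^\perp=z^\top\bar APx
\ge g(\bar APx)-2g\big(\bar A(I-P)x\big)\ge|h_j^\top x^\perp|-\eta .
\]
The inner product of \eqref{statx} with $x^\perp$ now yields
$\|x^\perp\|^2\le\eta+O(\sqrt\eta)\|x^\perp\|$, so $\|x^\perp\|=O(\sqrt\eta)$.
Together with \eqref{feas}, this shows that $x=s\pi_j+O(\sqrt\eta)$.

The implied constants do not depend on $\eta$. For small $\eta$ we get
$|h_j^\top x|\le\|\pi_j\|^2+O(\sqrt\eta)<2$, so $s=1$ and $\|x-\pi_j\|\le0.01$.
By \eqref{frames}, $d_j(x)>1/2$ and $\psi(d_j)=1$. This contradicts
$\psi(d_j)\le15\eta$.
\end{proof}

\subsection{Number of calls needed to pass the stages}
We may assume that an algorithm is defined, and respects its budget, for every
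sequence of answers. We count its output as a final query.

\begin{lemma}\label{lem:calls}
Let $Q=\lfloor J(M+1)/2\rfloor$ and $D=J+\lceil400R^2QJ\rceil$, and let $C_\nu$
be sufficiently large. For any algorithm making at most $Q$ queries, the
probability that $\mathcal E$ holds and the output satisfies $\|v\|\le2R$ and
$U_J^\top v\ge1$ is at most $0.11$.
\end{lemma}

\begin{proof}
\emph{A modified oracle.} Let $f^{[j]}$ be $f$ with $U_j,\dots,U_J$ replaced by
zero. It depends only on $U_1,\dots,U_{j-1}$, on $h_1,\dots,h_j$, and on
$\xi_1,\dots,\xi_{j-1}$. The modified oracle keeps a stage counter $j$, initially
$1$. On receiving a query point $(x,v)$, it increases $j$ by one if
$d_j(x)\ge1/4$. It then answers with $f^{[j]}$ and the true matrix products. The
run ends if the counter reaches $J+1$.

Call a query received at stage $j$ \emph{lucky} if $\|v\|\le2R$ and
$U_i^\top v\ge1$ for some $i\ge j$. We claim that every answer to a query that is
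not lucky agrees with the true answer. If $\|v\|>2R$, the cutoff vanishes nearby.
Otherwise $\varphi(u_i)=\sigma(u_i)=0$ nearby for all $i\ge j$. The summands of
$\Phi$ with index above $j$ then vanish, and $f=f^{[j+1]}$ nearby. If in addition
$d_j(x)<1/4$, then $\psi(d_j)=0$ and $f=f^{[j]}$ nearby. This proves the claim.

Condition on $\Gamma$, on all $\gamma_i$ and on the algorithm's seed. In the
modified run, whether the $t$-th query is received at stage $j$, and its value in
that case, are determined by $U_1,\dots,U_{j-1}$. Given these columns, each $U_i$
with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least
$D-J$. By Chebyshev's inequality and a union bound, some query is lucky with
probability at most $4R^2QJ/(D-J)\le0.01$.

\emph{Short stages are rare.} Call a stage \emph{short} if the modified run
leaves it after receiving at most $M$ queries there. We show that
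\begin{equation}\label{short}
\Pr(\mathcal E\text{ holds and stage $j$ is short})\le1/20 .
\end{equation}
Consider the following two-phase algorithm, which accesses $\Gamma$ only through
product queries. The matrix part of one call to \eqref{oracle} costs it two such
queries, and so does one product with $W$.

In the first phase it draws $U$, $\gamma_1,\dots,\gamma_{j-1}$ and the seed. It
computes $h_i$ and $\xi_i$ for $i<j$. It then simulates the modified run until the
counter reaches $j$, postponing the value and gradient for the query that causes
this. It stops if the run ends earlier. This phase uses
$q_1\le2J(\deg p_1+\deg p_2)+2Q\le C_3JN$ queries, where $C_3$ does not depend on
$C_\nu$.

In the second phase it receives $\gamma_j$ and computes $h_j$. It answers the
postponed query, if there is one, and the next $M$ queries using $f^{[j]}$. This
phase uses $q_2\le4M$ queries and does not need $\xi_j$.

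If stage $j$ is short, the simulation reproduces the modified run up to the query
that ends the stage. That query has $x\ne0$ and $\xi_j^\top x\ge\|x\|/4$. On
$\mathcal E$ it therefore has $\pi_j^\top x\ge\|x\|/5$. For $C_\nu\ge C_3/\alpha$
we have $q_1+\nu q_2\le5\alpha m$. Lemma~\ref{lem:pre} and the choice of $\alpha$
give \eqref{short}.

\emph{Conclusion.} To reach stage $J+1$ within $Q$ queries, the modified run must
have at least $J/2$ short stages. By \eqref{short} and Markov's inequality, this
happens together with $\mathcal E$ with probability at most $0.1$. If the counter
stays at most $J$ and no query is lucky, the true and modified runs coincide.
Their output is then not lucky, so $\|v\|>2R$ or $U_J^\top v<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $a=\eps/\eta$ and $s=aL_0/L\ge\eps/L$. Take $f_0=as\,f(\cdot/s)$, multiply
$\bar A$ by $a$, and condition on $\mathcal E$. Then $f_0$ is $L$-smooth. With
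$J=\lfloor\eta^2L\Delta/(L_0\Delta_0\eps^2)\rfloor$, we have
$F_0(0)-\inf F_0\le\Delta$, even when the infimum is over the whole space. For
large $C_*$ we have $J\ge8$ and $J=\Theta(T)$.

Let $\kappa_0=\max\{1,\lfloor\kappa/(3C)\rfloor\}$, so that
Assumption~\ref{ass}(d) holds. The rows of the rescaled $\bar AP$ have norm at
most $C_4\eps N_0^{3/2}\sqrt J$, with $C_4$ absolute. Let $N_0$ be the largest
integer $\ge2$ for which this is at most $w$, and let $N_0=1$ if there is none.
Then
\[
Q-1=\Omega(J\kappa_0N_0)=\Omega\big(\kappa\,[\,T+(Tw/\eps)^{2/3}\,]\big).
\]
By \eqref{spec}, we can fix a deterministic $\Lambda$ so large that
$\|Ax\|\le\eps$ implies \eqref{feas} for $x/s$ in the unscaled instance. This
choice does not affect $\kappa(A)$.

An $\eps$-KKT point, divided by $s$, now satisfies the hypotheses of
Lemma~\ref{lem:inst}(b). An $(\eps/L,\eps)$-KKT point, divided by $s$, is within
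distance $1$ of such a point. It therefore has $\|v\|\le2R$ and
$U_J^\top v\ge1$. By Lemma~\ref{lem:calls}, an algorithm with at most $Q-1$ calls
finds one with conditional probability at most $0.11/0.9<1/8$.
\end{proof}

\begin{remark}[The generalized lasso]
The theorem also holds for $g=\|\cdot\|_1/\bar n$, up to a logarithmic factor.
Apart from $g$ being a norm, the proof uses only the inequality between the two
ends of \eqref{exact}. The vector $z_j=((\Gamma_1P)^\dagger)^\top h_j$ satisfies
$z_j^\top\Gamma_1x=h_j^\top(I-\Pi)x$ on $\ker A$, and
$\|z_j\|=O(\sqrt{N_0/\nu})$ on $\mathcal E$. Multiplying $\Gamma_1$ on the left by
an orthogonal matrix preserves $W$, $h_j$ and $\mathcal E$, and it rotates $z_j$.
So $z_j$ has a uniformly random direction. With probability at least $0.99$ given
$\mathcal E$, we get $\bar n\max_j\|z_j\|_\infty=O(N_0\sqrt{\log(2\bar nJ)})$. It
suffices to add this event to $\mathcal E$ and to multiply $\bar A$ by
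$O(\sqrt{\log(2\bar nJ)})$.
\end{remark}

\section{Conclusion}\label{sec:con}
For an explicit convex regularizer, \eqref{main} gives the number of gradients
and matrix-vector products that randomized methods need for \eqref{P}, up to
logarithms. The rate $\eps^{-2}$ holds without a joint condition number or a
Hoffman constant. The condition number of $A$ and the factor $w^{2/3}$ that take
their place are both unavoidable.

Three limitations remain. The bound of \cite{LLX} can be smaller on instances
that are well conditioned but have large width. We do not bound the arithmetic
cost of the subproblems built from $g$ and $B$. Finally, for norms that are not
regular, Theorem~\ref{thm:upper}(b) matches our lower bound only when
$\omega^2=O(L\Delta)$.

\end{document}
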